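# From Unlabeled Equilibrium Equations to Structural Causal Models: counting the stable labelings

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask in how many ways $D$ given equilibrium equations can be assigned to $D$ variables in $\mathbb{R}^d$ so that they arise from differential equations that are stable under all perfect interventions. For odd $d$, and in particular for real variables, the largest possible number is $2^{\Theta(D)}$, whereas for even $d$ it is $D!$. Consequently, a number of experiments independent of $D$ recovers all but any prescribed fraction of the assignment in odd dimension, and need not do so in even dimension.

## 1 Introduction

A set of simultaneous equations becomes a causal model once it is specified which equation is replaced when a variable is intervened upon. Simon (1953) showed that the pattern in which variables occur in the equations settles part of this matter. His causal ordering matches blocks of equations with blocks of variables, and Blom et al. (2021) proved that it describes the effects of interventions on entire blocks. Within a feedback block, the assignment remains open. Mooij et al. (2013) obtain it from an underlying Ordinary Differential Equation (ODE): each equilibrium equation is *labeled* by the variable whose time derivative was set to zero, and under stability assumptions the labeled equations yield a Structural Causal Model (SCM). This construction has been extended to random dynamics (Bongers and Mooij, 2018) and to equilibria that depend on initial conditions (Blom et al., 2019).

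Labels are not always available. For example, observational data identify the equations of a linear non-Gaussian model only up to their labels. Lacerda et al. (2008) proposed using stability to discard candidates, and proved that discrete-time stability leaves a single one if the cycles are disjoint and there are no self-loops. In process control, determinant conditions are used similarly to reject pairings of inputs with outputs (Niederlinski, 1971; Campo and Morari, 1994). These methods test candidates one at a time. We know of no earlier result on the order of growth of the number of candidates that can survive, even for linear equations.

Here we determine how much information the labels contain once the system is known to be stable under all perfect interventions. An arbitrary labeling takes about $D\log_2 D$ bits. We show that for real variables, $\Theta(D)$ bits are sufficient and sometimes necessary. The upper bound holds for arbitrary nonlinear equations, with no assumption on the graph or the Jacobian. It extends to variables of any odd dimension. For variables of even dimension, stability may exclude no labeling at all.

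The main step is an extremal theorem on permutations. As a special case, it shows that a set of permutations whose quotients all have odd order is at most exponentially large. For groups this is a theorem of Dixon (1967). For arbitrary sets of permutations of $n$ points, the best earlier bound we know of is $n^{n/2+o(n)}$, which follows from Cibulka (2013). The opposite condition, that every nontrivial quotient has an even cycle, is treated by Lindzey (2026).

Throughout, the dynamics is deterministic and all variables have the same dimension.

## 2 Unlabeled equilibrium equations

Let $\mathcal I=\{1,\dots,D\}$, and let each variable $X_i$ take values $x_i\in\mathbb R^d$. We index variables by $i,j$ and equations by $r$.

### 2.1 Observational and intervened systems

An ODE is a system $\dot x_i=f_i(x)$, $i\in\mathcal I$, with locally Lipschitz $f_i:\mathbb R^{dD}\to\mathbb R^d$. The perfect intervention $\mathrm{do}(X_I=\xi_I)$ holds $x_I$ at $\xi_I$, while the *free* variables, those in $S=\mathcal I\setminus I$, keep their dynamics.

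**Definition 1** *An ODE is* totally stable *if for every $I\subseteq\mathcal I$ and every $\xi_I$, all solutions of the intervened system exist for $t\ge0$ and converge to one and the same point.*

This is stability with respect to the power set of $\mathcal I$ in the sense of Mooij et al. (2013, Definition 2). Taking $S=\{i\}$ shows that $f_i(x)=0$ is then equivalent to an equation $x_i=h_i(x_{\mathcal I\setminus\{i\}})$. These equations form the induced SCM.

### 2.2 Stable labelings

We identify an equation with its solution set, so that the way it is written reveals nothing about its label.

**Definition 2** *An* unlabeled system *is a list of sets $Z_1,\dots,Z_D\subseteq\mathbb R^{dD}$. A* labeling *is a permutation $\sigma$ of $\mathcal I$, which assigns equation $\sigma(i)$ to variable $i$. It is* stable *if some totally stable ODE satisfies $f_i^{-1}(0)=Z_{\sigma(i)}$ for all $i$.*

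Different labelings may use unrelated ODEs. If a stable labeling $\sigma$ exists, the sets $Z_r$ are distinct: were $Z_{\sigma(i)}=Z_{\sigma(j)}$ with $i\ne j$, leaving only $i$ and $j$ free would give an equilibrium for each value of $x_j$. Distinct stable labelings therefore induce distinct SCMs.

#### 2.2.1 Example: the Cauchy equations

Our running example is

$$0=\sum_{i\in\mathcal I}\frac{x_i}{u_r-v_i}\quad(r\in\mathcal I),\qquad u_r=2r,\quad v_i=2i-1. \tag{1}$$

By Cauchy's determinant formula, all minors of the coefficient matrix are nonzero. Thus each of the $D!$ labelings gives an SCM that is uniquely solvable under every intervention. Solvability alone cannot distinguish between them.

## 3 Coherent families

We first study the combinatorial constraint that stability will turn out to impose. This section does not involve differential equations.

### 3.1 Signs of matchings

Consider an $n\times n$ array of signs $\varepsilon_{ri}\in\{-1,1\}$. A *matching* is a set of pairs $(r_1,i_1),\dots,(r_k,i_k)$ with distinct rows and distinct columns. Its *sign* is

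$$\operatorname{sgn}(r_1,\dots,r_k)\,\operatorname{sgn}(i_1,\dots,i_k)\prod_{l=1}^k\varepsilon_{r_li_l},$$

where $\operatorname{sgn}$ of a sequence is the sign of the permutation that sorts it. This is the term that the matching contributes to the corresponding minor of $\varepsilon$. We regard a bijection $\sigma$ from columns to rows as the matching $\{(\sigma(i),i)\}$.

**Definition 3** *A family $\mathcal F$ of bijections from $n$ columns to $n$ rows is* coherent, *of order $n$, if the signs $\varepsilon_{ri}$ can be chosen so that $\sigma|_S$ and $\tau|_S$ have the same sign whenever $\sigma,\tau\in\mathcal F$ and $\sigma(S)=\tau(S)$.*

Coherence is hereditary: for fixed $R$ and $S$, the restrictions $\sigma|_S$ of the members with $\sigma(S)=R$ form a coherent family of order $|S|$.

### 3.2 Independent pairs

Pairs drawn independently from a diffuse distribution rarely fit into one member of a coherent family. The reason is that the terms of a determinant cancel, whereas coherence forbids cancellation. Friedland (1989) used a related comparison of determinants and permanents to find even cycles in regular digraphs.

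**Lemma 1** *Let $\mathcal F$ be coherent of order $n$, let $p$ be a probability distribution on the $n^2$ pairs, and let $K>0$. Call a pair* light *if its probability is at most $1/(Kn)$, and let $\lambda$ be the total probability of the light pairs. If $e_1,\dots,e_m$ are drawn independently from $p$, the probability that they are distinct and lie in a common member of $\mathcal F$ is at most*

$$\exp\Big(\frac{16n}{K}-\frac m2\Big(\lambda-\frac14\Big)\Big).$$

**Proof.** We may assume $\lambda>0$. Let $s(R,S)$ be the common sign of the restrictions $\sigma|_S$ with $\sigma\in\mathcal F$ and $\sigma(S)=R$, and let $s(R,S)=0$ if there are none. For $J\subseteq\{1,\dots,m\}$ define $\chi_J$ as follows. If the pairs $e_j$, $j\in J$, are distinct and form a matching with rows $R$ and columns $S$, then $\chi_J$ is the sign of that matching times $s(R,S)$. Otherwise $\chi_J=0$. On the event in the lemma, $\chi_J=1$ for every $J$.

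Condition on the set $\Lambda$ of indices $j$ for which $e_j$ is light. These $e_j$ remain independent. Put $Q_{ri}=\varepsilon_{ri}p(r,i)/\lambda$ for light pairs and $Q_{ri}=0$ otherwise, so that the Frobenius norm satisfies $\|Q\|_F^2\le 1/(Kn\lambda^2)$.

Let $J_0\subseteq J\subseteq\Lambda$ and $k=|J\setminus J_0|$, and fix $e_{J_0}$. Once the row set $R$ and the column set $S$ of the other $k$ pairs are also fixed, $\chi_J$ is the sign of the matching formed by those pairs, times a constant in $\{0,\pm1\}$. Each such matching arises in $k!$ orders. Hence

$$\big|\mathbb E[\chi_J\mid e_{J_0},\Lambda]\big|\le k!\sum_{|R|=|S|=k}|\det Q_{RS}|\le k!\binom nk\frac{\|Q\|_F^k}{\sqrt{k!}}.$$

The second inequality uses Cauchy–Schwarz and Cauchy–Binet: the sum of the squared $k\times k$ minors is the $k$th elementary symmetric function of the eigenvalues of $Q^\top Q$, which is at most $\|Q\|_F^{2k}/k!$. Writing $z=1/(4\lambda)$, we obtain

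$$\big|\mathbb E[\chi_J\mid e_{J_0},\Lambda]\big|\le z^k\sqrt{\frac{(16n/K)^k}{k!}}\le z^k\exp(8n/K).$$

Given $e_{J\cap J'}$ and $\Lambda$, the variables $\chi_J$ and $\chi_{J'}$ are independent. Therefore $U=2^{-|\Lambda|}\sum_{J\subseteq\Lambda}\chi_J$ satisfies

$$\mathbb E[U^2\mid\Lambda]\le \exp(16n/K)\,4^{-|\Lambda|}\sum_{J,J'\subseteq\Lambda}z^{|J\triangle J'|}=\exp(16n/K)\Big(\frac{1+z}{2}\Big)^{|\Lambda|}.$$

Since $|\Lambda|$ is binomial with parameters $m$ and $\lambda$,

$$\mathbb E[U^2]\le\exp(16n/K)\,\big(1-\tfrac12(\lambda-\tfrac14)\big)^m.$$

The event in the lemma implies $U=1$, so its probability is at most $\mathbb E[U^2]$. □

### 3.3 Counting

We now reveal a random member of the family in random order, as in the entropy proof of Radhakrishnan (1997). At some stage the next pairs to be revealed are nearly independent, an idea known as correlation rounding (Raghavendra and Tan, 2012). Lemma 1 then forces at least half of the remaining pairs to be predictable up to a bounded number of choices.

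**Theorem 1** *A coherent family of order $n$ has at most $2^{26n}$ members.*

**Proof.** Let $M(n)$ be the largest size of such a family. Take the least $n$ for which the claim fails, and put $\gamma=n^{-1}\ln M(n)>26\ln2$. Then $M(k)\le\exp(\gamma k)$ for all $k\le n$. Also $n>2^{26}$, because $M(n)\le n^n$.

Let $\sigma$ be uniform in a coherent family of order $n$ and size $M(n)$. Let $i_1,\dots,i_n$ be an independent, uniformly random ordering of the columns. Write $e_j=(\sigma(i_j),i_j)$ and $E_t=(e_1,\dots,e_t)$. With $H$ denoting entropy in nats, put

$$\ell_t=H(\sigma(i_{t+1})\mid i_{t+1},E_t)=H(e_{t+1}\mid E_t)-\ln(n-t),\qquad 0\le t<n.$$

The sequence $\ell_t$ is nonincreasing, by exchangeability and because conditioning reduces entropy. By the chain rule its sum is $\gamma n$, and $\sum_{j\ge t}\ell_j=H(\sigma\mid E_t)$.

*Step 1: a stretch on which $\ell_t$ is nearly constant.* By heredity, the restriction of $\sigma$ to $t$ given columns takes at most $2^nM(t)$ values. So

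$$\sum_{j<t}\ell_j=H(E_t\mid i_1,\dots,i_t)\le n\ln2+\gamma t.$$

For $n/3\le t\le2n/3$, monotonicity now gives

$$\gamma+3\ln2\ \ge\ \ell_t\ \ge\ \frac{H(\sigma\mid E_t)}{n-t}\ \ge\ \gamma-3\ln2. \tag{2}$$

Let $m=\lfloor n/200\rfloor$. The interval $[n/3,2n/3]$ contains 66 consecutive stretches of length $m$ with integer endpoints. One of them, say $[t,t+m]$, has $\ell_t-\ell_{t+m}\le(6\ln2)/66<0.064$. Fix this $t$ and put $n'=n-t$. Note that $n'\le134m$.

*Step 2: few pairs are light.* Given $E_t$, the pairs $e_{t+1},\dots,e_{t+m}$ have a joint law $\nu$ and a common marginal

$$p(r,i)=\mathbb P(\sigma(i)=r\mid E_t)/n'$$

on the remaining rows and columns. Their expected relative entropy is

$$\mathbb E\,\mathrm{KL}(\nu\,\|\,p^{\otimes m})=\sum_{j=0}^{m-1}\Big(\ell_t-\ell_{t+j}+\ln\frac{n'}{n'-j}\Big)\le(0.064+0.015)\,m.$$

Apply Lemma 1, with $K=2^{16}$, to the possible completions of $E_t$, which form a coherent family of order $n'$. The law $\nu$ is supported on the event $\mathcal A$ of that lemma. Hence

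$$\mathrm{KL}(\nu\,\|\,p^{\otimes m})\ge-\ln p^{\otimes m}(\mathcal A)\ge\frac m2\Big(\lambda-\frac14\Big)-0.033\,m,$$

where $\lambda$ depends on $E_t$. Taking expectations gives $\frac12(\bar\lambda-\frac14)\le0.112$ for $\bar\lambda=\mathbb E\lambda$. Thus $\bar\lambda<1/2$.

*Step 3: encoding the rest.* Given $E_t$, describe $\sigma$ in three stages. First specify the sets of rows and columns occupied by its remaining light pairs, in at most $4^{n'}$ ways. If there are $k$ such pairs, next specify the matching between these sets, in at most $M(k)\le\exp(\gamma k)$ ways. Finally specify the row of each other column. This leaves fewer than $K$ choices per column, since each choice has probability greater than $1/K$ given $E_t$. As $\mathbb Ek=\bar\lambda n'$,

$$H(\sigma\mid E_t)\le n'\big(2\ln2+\bar\lambda\gamma+(1-\bar\lambda)\ln K\big).$$

Together with (2), this gives $(1-\bar\lambda)(\gamma-16\ln2)\le5\ln2$. But $1-\bar\lambda>1/2$ and $\gamma-16\ln2>10\ln2$, a contradiction. □

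#### 3.3.1 Example: quotients of odd order

Suppose $\sigma^{-1}\tau$ has odd order for all $\sigma,\tau$ in a set $\mathcal F$ of permutations of $n$ points. If $\sigma(S)=\tau(S)$, then $\sigma^{-1}\tau$ restricts to an even permutation of $S$. So $\mathcal F$ is coherent with all $\varepsilon_{ri}=1$, and $|\mathcal F|\le2^{26n}$.

## 4 Variables of odd dimension

### 4.1 Degree

For a continuous map $\mathbb R^k\to\mathbb R^k$ with exactly one zero, let $\deg$ denote its Brouwer degree on a ball around that zero. The next fact is classical (Krasnosel'skii and Zabreiko, 1984). We include a proof because Definition 1 does not assume Lyapunov stability.

**Lemma 2** *If $v$ is locally Lipschitz and all solutions of $\dot x=v(x)$ converge to one point, then $\deg(-v)=1$.*

**Proof.** Take that point, which is the only zero of $v$, as the origin. Let $\phi_t$ be the flow and $U$ the open unit ball. For each compact set $P$, compactness gives a time $T_P$ such that every solution starting in $P$ visits $U$ during $[1,T_P]$. Consequently, solutions starting in $\overline U$ stay in the compact set $\phi_{[0,T_{\overline U}]}(\overline U)$. Choose an open ball $B$ centered at $0$ that contains this set. Then $\phi_T(\partial B)\subseteq B$ for $T=T_{\partial B}$.

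No point of $\partial B$ is periodic, so the maps $(x-\phi_t(x))/t$, $0<t\le T$, have no zero on $\partial B$. They tend to $-v$ uniformly there as $t\to0$. Finally, $x-s\phi_T(x)$, $0\le s\le1$, joins $x-\phi_T(x)$ to the identity without zeros on $\partial B$. □

Nonzero degree on a small ball persists under perturbation. Hence the intervened equilibria of a totally stable ODE depend continuously on $\xi_I$. In particular, the functions $h_i$ are continuous.

### 4.2 From stability to coherence

**Lemma 3** *If $d$ is odd, the stable labelings of any unlabeled system form a coherent family.*

**Proof.** Assume there is a stable labeling. Let $\sigma$ be one, with ODE $f$, and let $r=\sigma(i)$. Then $Z_r$ is the graph of the continuous function $h_i$. The map

$$w_{ri}(x)=x_i-h_i(x_{\mathcal I\setminus\{i\}})$$

depends only on $Z_r$ and $i$. Using $(w_{ri},x_{\mathcal I\setminus\{i\}})$ as coordinates, we see that the complement $Z_r^c$ deformation retracts onto a punctured $x_i$-slice, and that $w_{ri}:Z_r^c\to\mathbb R^d\setminus\{0\}$ is a homotopy equivalence. On the slice, both $w_{ri}$ and $-f_i$ have degree 1, the latter by Lemma 2. So they are homotopic as maps $Z_r^c\to\mathbb R^d\setminus\{0\}$, by Hopf's theorem if $d>1$ and by comparing signs if $d=1$.

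For each $r$, fix one of the maps $w_{ri}$ and call it $g_r$. Every self-equivalence of $\mathbb R^d\setminus\{0\}$ is homotopic to the identity or to a fixed reflection. Hence $w_{ri}$ is homotopic on $Z_r^c$ either to $g_r$ or to $g_r$ followed by that reflection. Put $\varepsilon_{ri}=1$ or $-1$ accordingly. For pairs that occur in no stable labeling, put $\varepsilon_{ri}=1$.

All these homotopies can be taken to extend over $Z_r$. Indeed, if $g$ and $g'$ have zero set $Z_r$ and $\Phi_t$ is a homotopy of unit vectors from $g/|g|$ to $g'/|g'|$, then $((1-t)|g|+t|g'|)\Phi_t$ extends continuously by zero, with zero set $Z_r$ for every $t$.

Now fix a nonempty $S$ and restrict all maps to the slice $x_{\mathcal I\setminus S}=0$. The sets $Z_{\sigma(i)}$, $i\in S$, have exactly one common point on this slice. Lemma 2 and homotopy invariance give

$$1=\deg\big((-f_i)_{i\in S}\big)=\deg\big((w_{\sigma(i)i})_{i\in S}\big)=\deg\big((g_{\sigma(i)})_{i\in S}\big)\prod_{i\in S}\varepsilon_{\sigma(i)i}. \tag{3}$$

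Exchanging two blocks of $d$ components multiplies a degree by $(-1)^d=-1$. Sorting the blocks in (3) thus shows that the sign of $\sigma|_S$ equals $\deg((g_r)_{r\in\sigma(S)})$. This number depends only on $S$ and $\sigma(S)$. □

### 4.3 Linear equations

Consider equations $0=\sum_ia_{ri}x_i+b_r$ with $a_{ri}\in\mathbb R$ and $b_r\in\mathbb R^d$. If all $a_{\sigma(i)i}$ are nonzero, put $A^\sigma_{ij}=a_{\sigma(i)j}/a_{\sigma(i)i}$. The following criterion is classical for scalar variables and linear dynamics (Fisher and Fuller, 1958; Campo and Morari, 1994). Equation (3) shows that nonlinear dynamics cannot evade it.

**Lemma 4** *For odd $d$, the labeling $\sigma$ is stable if and only if all $a_{\sigma(i)i}$ are nonzero and all principal minors of $A^\sigma$ are positive.*

**Proof.** Suppose $\sigma$ is stable. Uniqueness of the intervened equilibria makes these coefficients and minors nonzero. Up to an additive constant, $w_{\sigma(i)i}=\sum_jA^\sigma_{ij}x_j$. So (3) gives $(\operatorname{sign}\det A^\sigma_{SS})^d=1$.

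Conversely, following Fisher and Fuller, take

$$f_i(x)=-\eta^i\Big(\sum_jA^\sigma_{ij}x_j+b_{\sigma(i)}/a_{\sigma(i)i}\Big)$$

with small $\eta>0$. Let $S=\{i_1<\dots<i_k\}$, and let $\Delta_0=1,\Delta_1,\dots,\Delta_k$ be the leading principal minors of $A^\sigma_{SS}$. The sum of the principal $l\times l$ minors of $\operatorname{diag}(\eta^i)_{i\in S}A^\sigma_{SS}$ is $\eta^{i_1+\dots+i_l}(\Delta_l+O(\eta))$. Evaluate the characteristic polynomial at $\eta^{i_l}z$ and divide by the lowest power of $\eta$. As $\eta\to0$, the result tends to $\pm z^{k-l}(\Delta_{l-1}z-\Delta_l)$. The eigenvalues are therefore $\eta^{i_l}(\Delta_l/\Delta_{l-1}+o(1))$, $l=1,\dots,k$. For small $\eta$ they have positive real parts, for all $S$ simultaneously. □

#### 4.3.1 Example: a chain of springs

Consider the force balance equations of the mass-spring system of Mooij et al. (2013), with only the positions as variables. The coefficient matrix is tridiagonal and positive definite, so the physical labeling is stable. Any other labeling with nonzero $a_{\sigma(i)i}$ exchanges two neighbors $i$ and $i+1$. The corresponding minor of $A^\sigma$ is $1-a_{ii}a_{i+1,i+1}/a_{i,i+1}^2<0$. Here stability determines the labels completely.

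#### 4.3.2 Example: the Cauchy equations

For (1), Cauchy's formula gives

$$\det A^\sigma_{SS}=\prod_{\substack{i,j\in S\\ i<j}}\frac{(u_{\sigma(i)}-u_{\sigma(j)})(v_j-v_i)}{(u_{\sigma(i)}-v_j)(u_{\sigma(j)}-v_i)}.$$

Draw an arc above the real line from $v_i$ to $u_{\sigma(i)}$ for each $i$. With $P_j(t)=(t-u_{\sigma(j)})(t-v_j)$, the factor for $i,j$ has the sign of $P_j(u_{\sigma(i)})P_j(v_i)$. It is positive exactly when the two arcs do not cross.

Every noncrossing perfect matching of the points $1,\dots,2D$ joins odd points to even points. So for odd $d$, the stable labelings of (1) correspond to the noncrossing perfect matchings, and their number is the Catalan number

$$\mathrm{Cat}_D=\frac1{D+1}\binom{2D}{D}=4^{D-o(D)}.$$

It is stability under interventions that excludes the other labelings. For any $\sigma$, the rows of $A^\sigma$ can be multiplied by signs that make the leading principal minors positive. The argument of Lemma 4 for $S=\mathcal I$ then gives an ODE that is stable in the absence of interventions.

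## 5 Variables of even dimension

For even $d$, exchanging blocks does not change a degree, and the proof of Lemma 3 breaks down. We show that its conclusion fails too. Identify $\mathbb R^2$ with $\mathbb C$. As before, each variable will be much slower than its predecessors. The direction in which it ought to move depends on which predecessors are free. It guesses this by checking which of their equations nearly hold, and interpolates between guesses through nonzero complex gains.

Below, $c$ and $C$ denote positive constants that may change from line to line.

### 5.1 A single variable

The first lemma shows that wrong guesses cannot trap a planar variable.

**Lemma 5** *Let $k<D$, let $\mu_1,\dots,\mu_k\in\mathbb C\setminus\{0\}$, and let $0<\delta<|\mu_j|\sin\frac{\pi}{2D}$ for all $j$. Put $\psi(s)=\max(1-s/\delta,0)$. Let $\Gamma:[0,1]^k\to\mathbb C\setminus\{0\}$ be smooth with $\Gamma(0)=1$. Then the nonzero solutions of*

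$$\dot w=-w\,\Gamma\big(\psi(|\mu_1+\beta_1/w|),\dots,\psi(|\mu_k+\beta_k/w|)\big) \tag{4}$$

*satisfy $|w(t)|\le Ce^{-ct}|w(0)|$, with constants independent of $\beta\in\mathbb C^k$.*

**Proof.** Allow $\beta_j=\infty$, in which case the $j$th argument of $\Gamma$ is zero. The parameter space is then compact. On $w\ne0$, the vector field is jointly continuous in $(w,\beta)$, locally Lipschitz in $w$, nonzero, and bounded by $C|w|$.

Fix $\beta$. The set $\{w\neq0:|\mu_j+\beta_j/w|\le\delta\}$ is empty if $\beta_j\in\{0,\infty\}$. Otherwise it is a compact subset of $\mathbb C\setminus\{0\}$ inside a sector of angle less than $\pi/D$. Outside these $k$ sets, (4) reads $\dot w=-w$. In particular, this holds near $0$, near infinity, and on an entire ray from the origin.

The solution starting at $1$ is therefore bounded. If it never entered $\{|w|<1/2\}$, the Poincaré–Bendixson theorem would give a periodic orbit. That orbit would surround the only equilibrium, which is $0$, and hence meet the ray. This is impossible, since solutions on the ray converge to $0$.

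By continuous dependence and compactness, there is a $T$ such that for every $\beta$ the solution starting at $1$ enters $\{|w|<1/2\}$ by time $T$. Equation (4) is invariant under multiplying $w$ and $\beta$ by the same nonzero number. So from any starting point, $|w|$ is halved at some time within $T$. Together with $|\dot w|\le C|w|$, this gives the claim. □

### 5.2 Coupled variables

**Lemma 6** *If $d$ is even and all minors of the real matrix $(a_{ri})$ are nonzero, then every labeling of the equations $0=\sum_ia_{ri}x_i$ is stable.*

**Proof.** It suffices to treat $d=2$, since for larger $d$ we can run $d/2$ independent copies. Fix $\sigma$, put $B_{ij}=a_{\sigma(i)j}$, and write $y(x)=Bx$ for $x\in\mathbb C^D$. Let $\mathbf e_j$ denote the unit vectors.

By induction on $i$, we construct globally Lipschitz functions $f_1,\dots,f_i$ with $c|y_j|\le|f_j|\le C|y_j|$ such that, for every $S\subseteq\{1,\dots,i\}$, all trajectories of the field $F_S=\sum_{j\in S}f_j\mathbf e_j$ satisfy

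$$|y_S(t)|\le Ce^{-ct}|y_S(0)|. \tag{5}$$

Since every $B_{SS}$ is invertible, the case $i=D$ gives total stability.

*Construction of $f_i$.* For $S\subseteq\{1,\dots,i-1\}$, let $\Pi_S$ be the projection onto $Y_S=\{y_S=0\}$ along $\mathbb C^S$, and put $\zeta_S=\Pi_S\mathbf e_i$. For $j\notin S$, the number $y_j(\zeta_S)=B_{ji}-B_{jS}B_{SS}^{-1}B_{Si}$ is, up to sign, a ratio of minors. So it is nonzero. Choose $\delta>0$ smaller than $|y_j(\zeta_S)/y_i(\zeta_S)|\sin\frac\pi{2D}$ for all such $S$ and $j$, and let $\psi$ be as in Lemma 5.

Choose a smooth $G:[0,1]^{i-1}\to\mathbb C\setminus\{0\}$ whose value at the indicator vector of each $S$ is $1/y_i(\zeta_S)$. For instance, exponentiate the multi-affine interpolation of logarithms of these values. Define

$$g=-y_i\,G\big(\psi(|y_1/y_i|),\dots,\psi(|y_{i-1}/y_i|)\big),$$

with $g=0$ where $y_i=0$. Where $y_i\ne0$, the arguments of $G$ have local Lipschitz constants $O(1/|y_i|)$. Hence $g$ is globally Lipschitz. We take $f_i=\eta g$ with $\eta>0$ small. It remains to prove (5) for the sets $S\cup\{i\}$.

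*The reduced system.* Consider $\dot z=g(z)\zeta_S$ on $Y_S$, and put $w=y_i(z)$. Along a trajectory, $y_j=0$ for $j\in S$. For the other $j<i$ we have $y_j=\mu_jw+\beta_j$, where $\mu_j=y_j(\zeta_S)/y_i(\zeta_S)$ and $\beta_j$ is constant. So $w$ either vanishes identically or obeys an equation of the form (4), and $\Gamma(0)=1$ by the choice of $G$. By Lemma 5, $w$ decays exponentially, uniformly over all trajectories.

*The full system.* We use a composite Lyapunov function, as in singular perturbation theory (Saberi and Khalil, 1984). Suppose a globally Lipschitz field $v$ with flow $\phi_t$ and a linear map $L$ satisfy $|Lv(x)|\le C|Lx|$ and $|L\phi_t(x)|\le Ce^{-ct}|Lx|$. For large $T$, the function $\int_0^T|L\phi_t(x)|\,dt$ is globally Lipschitz and lies between $c|Lx|$ and $C|Lx|$. Its derivative along $v$ is $|L\phi_T(x)|-|Lx|\le-|Lx|/2$.

Let $V$ be this function for $F_S$ and $L=y_S$, and let $W$ be this function for the reduced system and $L=y_i$. Along a solution of $\dot x=F_S(x)+\eta g(x)\mathbf e_i$, put $z=\Pi_Sx$, $\rho_1=|y_S(x)|$ and $\rho_2=|y_i(z)|$. Then

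$$\dot z=\eta g(x)\zeta_S,\qquad |g(x)-g(z)|\le C\rho_1,\qquad |g(x)|\le C(\rho_1+\rho_2).$$

Since $V$ and $W$ are Lipschitz, the upper right derivatives of $V(x)$ and $W(z)$ satisfy

$$\dot V\le-\tfrac12\rho_1+C\eta(\rho_1+\rho_2),\qquad \dot W\le\eta\big(-\tfrac12\rho_2+C\rho_1\big),$$

with $C$ independent of $\eta$. For small $\eta$, the upper right derivative of $V+\eta^{-1/2}W$ is thus at most $-(\rho_1+\eta^{1/2}\rho_2)/4$. Fix an $\eta$ that works for all $S$. The quantities $V+\eta^{-1/2}W$, $\rho_1+\eta^{1/2}\rho_2$ and $|y_{S\cup\{i\}}(x)|$ are then comparable up to constants, and (5) follows. □

## 6 Structural Causal Models

### 6.1 From unlabeled equations to SCMs

Let $N_d(D)$ be the largest number of stable labelings of an unlabeled system. Equivalently, it is the largest number of SCMs that can be induced by totally stable ODEs sharing the same unlabeled equilibrium equations. The preceding sections give our main result.

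**Theorem 2** *(i) If $d$ is odd, then*

$$\mathrm{Cat}_D\le N_d(D)\le2^{26D},$$

*and the lower bound is exact for $D\le3$. (ii) If $d$ is even, then $N_d(D)=D!$. (iii) The equations (1) have exactly $\mathrm{Cat}_D$ stable labelings for odd $d$, and $D!$ for even $d$.*

**Proof.** Lemma 3 and Theorem 1 give the upper bound. Section 4.3.2 and Lemma 6 give (iii), and hence the lower bound and (ii). For $D\le2$ we have $\mathrm{Cat}_D=D!$. For $D=3$, the signs of the six bijections have product $-1$ for every $\varepsilon$. They cannot all agree, so a coherent family has at most $5=\mathrm{Cat}_3$ members. □

### 6.2 Recovering labels by experiments

Suppose the unlabeled equations are known. An *experiment* consists of performing $\mathrm{do}(X_I=\xi_I)$ and observing the equilibrium. Its outcome depends on the true labeling $\sigma$ only through the set $\sigma(I)$.

For almost every $\xi_I$, the outcome also reveals this set, because it violates exactly the equations in $\sigma(I)$. To see this, fix $i\in I$ and $\xi_{I\setminus\{i\}}$. The outcome lies in $Z_{\sigma(i)}$ only if it is also the equilibrium with $X_i$ left free, which happens for a single value of $\xi_i$. The exceptional set of values $\xi_I$ is closed, and is therefore null by Fubini's theorem.

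**Theorem 3** *(i) Let $d$ be odd, let $\sigma$ be a stable labeling of any unlabeled system, and let $0<\alpha\le1$. Perform $q\ge2\log_2(1/\alpha)+60$ experiments, with independent uniformly random targets $I\subseteq\mathcal I$ and values drawn from densities. With probability at least $1-2^{-\alpha D}$, every stable labeling that predicts the observed outcomes differs from $\sigma$ in fewer than $\alpha D$ places.*

*(ii) For the equations (1) with $d$ odd, any $q$ experiments leave the identity indistinguishable from a stable labeling that differs from it in $2\lfloor D/(2^q+1)\rfloor$ places.*

*(iii) For the equations (1) with $d$ even and $\sigma$ uniformly random, any procedure using $q$ experiments, even adaptively chosen ones, gets at most $2^q$ labels right in expectation.*

**Proof.** (i) Almost surely, a labeling $\tau$ predicts the outcomes only if $\tau(I)=\sigma(I)$ for all $q$ targets. If $\tau$ differs from $\sigma$ in exactly $k$ places, then $\sigma^{-1}\tau$ has at most $k/2$ nontrivial cycles, so this has probability at most $2^{-qk/2}$. On the set $S$ of these places, $\tau(S)=\sigma(S)$. By Lemma 3, heredity and Theorem 1, there are at most $\binom Dk2^{26k}$ such stable $\tau$. The failure probability is therefore at most

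$$\sum_{k\ge\alpha D}\Big(\frac{eD}{k}\,2^{26-q/2}\Big)^k\le\sum_{k\ge\alpha D}4^{-k}\le2^{-\alpha D}.$$

(ii) Take $\lfloor D/(2^q+1)\rfloor$ disjoint intervals of $2^q+1$ consecutive indices. Each contains two indices that belong to exactly the same targets. The product of the corresponding transpositions preserves every target. Its arcs do not cross, so it is stable by Section 4.3.2.

(iii) We may reveal $\sigma(I)$ after each experiment. The targets divide $\mathcal I$ into at most $2^q$ classes. Given the revealed sets, $\sigma$ is uniform among the bijections that map each class to its known image. A guess in a class of size $a$ is right with probability at most $1/a$, so each class contributes at most one correct label in expectation. □

Thus, for large $D$ and small $\alpha$, recovering all but a fraction $\alpha$ of the labels takes $\Theta(\log(1/\alpha))$ experiments in the worst case when $d$ is odd. When $d$ is even, recovering half of them can take $\log_2D-1$.

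## 7 Discussion

Labels cannot in general be recovered from the equilibrium equations, but for variables of odd dimension, stability under interventions reduces their content to a bounded number of bits per variable. Only signs enter the argument, which is why it needs neither linearity nor sparsity.

The bound also applies to the equivalence classes of Lacerda et al. (2008), whose members have coefficient matrices $\mathrm{Id}-A^\sigma$. If such a model is stable in their discrete-time sense after every perfect intervention, then all principal submatrices of its coefficient matrix have spectral radius below one. The principal minors of $A^\sigma$ are then positive. By Lemma 4 and Theorem 2, at most exponentially many members of a class have this property, however the cycles intersect.

Our upper bound is of asymptotic interest: the constant 26 has not been optimized, and $2^{26D}$ falls below $D!$ only for $D$ of order $10^8$. For odd $d$ we have determined the order of $\log N_d(D)$, but not its leading constant. We do not know whether $N_1(D)=\mathrm{Cat}_D$ for all $D$. The ODEs of Section 5 are Lipschitz but not smooth, and we leave open the count in even dimension when the dynamics must be smooth or linear. The linear version is close to the reliable control problem of Gündeş and Kabuli (2001). Finally, Theorem 3 concerns identifiability, and finding a stable labeling efficiently is a separate question.

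## References

Blom, T., Bongers, S., and Mooij, J. M. (2019). Beyond structural causal models: causal constraints models. *UAI*. arXiv:1805.06539.

Blom, T., van Diepen, M. M., and Mooij, J. M. (2021). Conditional independences and causal relations implied by sets of equations. *Journal of Machine Learning Research*, 22. arXiv:2007.07183.

Bongers, S. and Mooij, J. M. (2018). From random differential equations to structural causal models: the stochastic case. arXiv:1803.08784.

Campo, P. J. and Morari, M. (1994). Achievable closed-loop properties of systems under decentralized control: conditions involving the steady-state gain. *IEEE Transactions on Automatic Control*, 39.

Cibulka, J. (2013). Maximum size of reverse-free sets of permutations. *SIAM Journal on Discrete Mathematics*, 27.

Dixon, J. D. (1967). The maximum order of the group of a tournament. *Canadian Mathematical Bulletin*, 10.

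Fisher, M. E. and Fuller, A. T. (1958). On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society*, 54.

Friedland, S. (1989). Every 7-regular digraph contains an even cycle. *Journal of Combinatorial Theory, Series B*, 46.

Gündeş, A. N. and Kabuli, M. G. (2001). Reliable decentralized integral-action controller design. *IEEE Transactions on Automatic Control*, 46.

Krasnosel'skii, M. A. and Zabreiko, P. P. (1984). *Geometrical Methods of Nonlinear Analysis*. Springer.

Lacerda, G., Spirtes, P., Ramsey, J., and Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. *UAI*. arXiv:1206.3273.

Lindzey, N. (2026). An Eventown result for permutations. arXiv:2601.12613.

Mooij, J. M., Janzing, D., and Schölkopf, B. (2013). From ordinary differential equations to structural causal models: the deterministic case. *UAI*. arXiv:1408.2063.

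Niederlinski, A. (1971). A heuristic approach to the design of linear multivariable interacting control systems. *Automatica*, 7.

Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A*, 77.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Saberi, A. and Khalil, H. (1984). Quadratic-type Lyapunov functions for singularly perturbed systems. *IEEE Transactions on Automatic Control*, 29.

Simon, H. A. (1953). Causal ordering and identifiability. In *Studies in Econometric Method*. Wiley.
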